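# HOW MUCH OF THE OPTIMAL STOCHASTIC BANDWIDTH CAN BE RECOVERED FROM LONG-RANGE DEPENDENT DATA?

Claude

*Autonomous unpublished manuscript*

Long-range dependence enlarges the fluctuations of the bandwidth that minimizes the integrated squared error of a kernel density estimator. We ask whether a data-driven bandwidth can follow these fluctuations. The data are an unknown, smooth, increasing function of a Gaussian process whose correlations have envelope $k^{-\alpha}$ and whose spectral density is bounded below. Outside degenerate cases, the answer depends on the position of the spectral pole. For a pole at the origin we find the exact local minimax value of the excess integrated squared error, and attain it by cross-validation with weights that vary over time. In this minimax sense ordinary cross-validation is more than 98.1% efficient, and for $\alpha\ne4/5$ its efficiency equals that of the sample mean relative to the best linear unbiased estimator. Symmetric densities are among the degenerate cases here. For a pole in $(0,\pi)$, with $\alpha<1/2$, a corrected form of cross-validation reproduces the fluctuations exactly, to first order. It needs no knowledge of the pole, the exponent or the transformation.

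*AMS subject classifications.* Primary 62G07; secondary 62M10, 62C20.

*Key words and phrases.* Bandwidth, best linear unbiased estimator, cross-validation, cyclical long memory, integrated squared error, local minimax bound.

**1. Introduction.** The best bandwidth for the sample in hand is the minimizer $\hat h^{\rm opt}$ of integrated squared error (ISE). It depends on both the data and the unknown density. For independent data the limits on estimating it are well understood. Hall and Marron (1987, 1991) proved that the relative error cannot be of smaller order than $n^{-1/10}$, and Hall and Johnstone (1992) found an information bound and a selector that attains it. Fan and Marron (1992) gave the corresponding bound for the minimizer of mean integrated squared error.

For dependent data, attention has centered on particular selectors; see Hart and Vieu (1990) and Hall, Lahiri and Truong (1995). The closest work to ours is that of Claeskens and Hall (2002). They showed that, for functions of a Gaussian process, $\hat h^{\rm opt}$ generally becomes more variable as soon as the correlations cease to be summable. From this they inferred that it would be hard to approximate from data. They gave no lower bound, however, and variability alone does not supply one. The fluctuations of $\hat h^{\rm opt}$ are produced by the sample that we observe, and large fluctuations might be easier to detect than small ones.

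In this paper we determine how much of the extra variation can be recovered. We judge a bandwidth by its *regret*, the amount by which its ISE exceeds the minimum. The data are a smooth increasing function of a Gaussian process with correlations close to $ck^{-\alpha}\cos k\omega$. We impose mild conditions on the spectral density, and assume that a leading Hermite coefficient does not vanish.

When $\omega=0$, very little can be recovered. For every $\alpha\in(0,1)$ we compute the local minimax regret, including its constant. It falls short of the regret of ordinary cross-validation by a positive amount, but by less than 1.9%. No statistic can even say whether $\hat h^{\rm opt}$ lies above or below the classical deterministic bandwidth with a guaranteed limiting success probability of 0.545. These bounds hold even if the correlations are known. They are attained, without that knowledge, by giving more weight to validation points near the two ends of the record.

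When $0<\omega<\pi$ and $\alpha<1/2$, all of the leading fluctuation can be recovered. We construct a selector whose regret is of smaller order than that of cross-validation. Its ratio to $\hat h^{\rm opt}$ tends to 1 even for $\alpha\le2/5$, where this fails for cross-validation. Density estimators under such cyclical dependence were studied by Ould Haye and Philippe (2011), for linear processes and deterministic bandwidths.

The contrast can be explained as follows. For $\omega=0$, the optimal bandwidth responds to the mean of the hidden Gaussian sample. A shift of that sample can be absorbed into the unknown transformation. What remains visible is the difference between the sample mean and the best linear unbiased estimator, and Adenstedt (1974) and Samarov and Taqqu (1988) showed that this difference is small. For $\omega\ne0$, the optimal bandwidth responds instead to the energy of the sample near frequency $\omega$. Excess energy raises the envelope of the sample autocovariances by a constant, and a constant can be separated from a power law.

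Our arguments use the reduction principle of Taqqu (1975) and Dehling and Taqqu (1989). We also center the estimator at an average of conditional densities, as Wu and Mielniczuk (2002) did for linear processes.

**2. Main results.**

2.1. *Model and criterion.* Let $X_i=a(Y_i)$, where $\{Y_i\}$ is a stationary Gaussian process with zero mean, unit variance and correlations $\tau_k$. Write $f$ for the density of $X_i$, and $N$ for a standard Normal variable. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$. With $K_h(x)=h^{-1}K(x/h)$, put
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \widehat M(h)=\|\hat f_h-f\|^2.$$

Our conditions on $a$ and $K$ are essentially those of Claeskens and Hall (2002). The function $a$ has five continuous derivatives and $a'>0$. On the range of $a$, its inverse $b$ satisfies
$$b'(x)^{-1}+\sum_{j=1}^5|b^{(j)}(x)|\le C(\varepsilon)\exp\{\varepsilon b(x)^2\}\quad\text{for each }\varepsilon>0.\tag{2.1}$$
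Further,
$$K\text{ is a symmetric, compactly supported, }C^2\text{ probability density}.\tag{2.2}$$
For some $c,\beta>0$,
$$\tau_k=ck^{-\alpha}\{\cos k\omega+O(k^{-\beta})\},\ \text{ and }\{Y_i\}\text{ has a spectral density bounded away from }0.\tag{2.3}$$

Fix a transformation $a_0$ satisfying (2.1), with density $f_0$. We treat two cases.

*Regular case.* Here $\omega=0$ and $0<\alpha<1$. The spectral density, multiplied by $|\lambda|^{1-\alpha}$, extends to a positive continuous function of $\lambda\in[-\pi,\pi]$. Put
$$\delta=n^{-\alpha/2},\qquad q=E[Nf_0''\{a_0(N)\}],\qquad T=q\bar Y,\qquad \bar Y=n^{-1}\sum_iY_i.$$

*Cyclical case.* Here $0<\omega<\pi$ and $0<\alpha<1/2$, and the spectral density is bounded near 0. Put
$$\delta=n^{-\alpha},\qquad q=\tfrac12E[(N^2-1)f_0''\{a_0(N)\}],\qquad T=q\bar H,\qquad \bar H=n^{-1}\sum_i(Y_i^2-1).$$

In both cases we assume that
$$q\ne0.\tag{2.4}$$

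The regular case includes long-memory fractional Gaussian noise and fractional ARIMA processes. There (2.4) holds for the lognormal density, for which $q=\frac32\|f_0'\|^2$. It fails for symmetric densities, which we do not treat in that case. The cyclical case includes the Gegenbauer processes of Gray, Zhang and Woodward (1989) with memory parameter above $1/4$. There (2.4) holds for Normal data.

Let $\mathcal A_n$ be the set of transformations $a$ that satisfy (2.1) and
$$\|f-f_0\|+\|f''-f_0''\|\le\delta\log n.$$
The constants $C(\varepsilon)$ are fixed, and large enough to serve for $a_0(\cdot+\theta)$ whenever $|\theta|\le1$. Statements of convergence in probability below hold uniformly in $a\in\mathcal A_n$, and so in particular at $a_0$.

All bandwidths are taken from $\mathcal H=(0,1/\log n]$. A *selector* is any statistic with values in $\mathcal H$. Let $\hat h^{\rm opt}$ minimize $\widehat M$, and define the regret and its local asymptotic maximum mean by
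$$\mathcal R(h)=\widehat M(h)-\widehat M(\hat h^{\rm opt}),\qquad 
r(\hat h)=\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{a\in\mathcal A_n}E\min\{\delta^{-2}\mathcal R(\hat h),C\}.$$

2.2. *A scale for bandwidths.* Put $\kappa=\int K^2$, $\mu_2=\int x^2K(x)\,dx$ and $I_2=\|f_0''\|^2$. The classical approximation
$$A(h)=\kappa(nh)^{-1}+\tfrac14\mu_2^2I_2h^4$$
is minimized at $h_0=\{\kappa/(n\mu_2^2I_2)\}^{1/5}$. Define
$$z(h)=\tfrac12\mu_2I_2h^2\{(h_0/h)^5-1\}.$$
This function decreases from $\infty$ to $-\infty$ and vanishes at $h_0$. The minimizer of $A(h)+\mu_2h^2x$ is the solution of $z(h)=x$.

Fix a leave-out number $\ell\ge0$. Let $n_\ell=n^{-1}\#\{(i,j):1\le i,j\le n,\ |i-j|>\ell\}$. For weights $v=(v_1,\dots,v_n)$, define
$${\rm CV}_v(h)=\int\hat f_h^2-2\sum_{i=1}^nv_i\hat f_{h,-i}(X_i),\qquad \hat f_{h,-i}(x)=n_\ell^{-1}\sum_{j:|i-j|>\ell}K_h(x-X_j).$$
Equal weights $1/n$ give the ordinary criterion ${\rm CV}$, whose minimizer we denote by $\hat h^{\rm cv}$. The following preliminary result identifies $T$ as the quantity that a selector must estimate.

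PROPOSITION 2.1. *Assume* (2.1)–(2.4). *In both the regular and the cyclical case,*
$$z(\hat h^{\rm opt})=T+o_p(\delta),\qquad z(\hat h^{\rm cv})=o_p(\delta).\tag{2.5}$$

The second relation disagrees with formulae (2.21)–(2.23) of Claeskens and Hall (2002). According to those formulae, $\hat h^{\rm cv}$ and $\hat h^{\rm opt}$ have equal and opposite fluctuations in the regular case with $\alpha>4/5$. The discrepancy appears to come from the last paragraph of their Section 3.4, which takes $\widehat D'$ to be asymptotic to $-\widehat M'$, in their notation. The factor should be $-\frac12$, in keeping with the magnitudes in their (3.16) and (3.19). The leading terms of ${\rm CV}'=\widehat M'+2\widehat D'$ then cancel.

To express regrets, put
$$\Psi_n(x)=\delta^{-2}\max_{h>0}\{A(h_0)-A(h)-\mu_2(h^2-h_0^2)\delta x\}.$$
In the regular case $\Psi_n$ converges to a function $\Psi$, where
$$\Psi(x)=\frac{2x^2}{5I_2}\quad(\alpha>4/5),\qquad \Psi(x)=\frac{\min(x,0)^2}{I_2}\quad(\alpha<4/5).\tag{2.6}$$
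For $\alpha=4/5$, the function $\Psi=\Psi_n$ does not depend on $n$.

2.3. *A lower bound in the regular case.* Let $B$ be the combination of $Y_1,\dots,Y_n$ that has least variance among those with coefficients summing to 1. Put $d=(1-\alpha)/2$. Under our spectral condition, the results of Adenstedt (1974) and Samarov and Taqqu (1988), surveyed by Ginovyan (2026), give
$$\frac{\operatorname{var}B}{\operatorname{var}\bar Y}\to e_\alpha=\frac{(1+2d)\,\Gamma(1+d)\,\Gamma(2-2d)}{\Gamma(1-d)}<1.\tag{2.7}$$
Numerical evaluation gives $e_\alpha>0.981$ for all $\alpha$, the minimum being near $d=0.32$. By (2.3), the variance of $T/\delta$ tends to
$$\sigma^2=2cq^2/\{(1-\alpha)(2-\alpha)\}.$$

THEOREM 2.2. *Assume* (2.1)–(2.4), *in the regular case. Every selector $\hat h$ satisfies*
$$r(\hat h)\ge r^*\equiv E\Psi(\sigma N)-E\Psi\{(1-e_\alpha)^{1/2}\sigma N\}.\tag{2.8}$$
*Every statistic $\hat s$ with values $\pm1$ satisfies*
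$$\limsup_{n\to\infty}\inf_{a\in\mathcal A_n}P\{\hat s=\operatorname{sgn}(\hat h^{\rm opt}-h_0)\}\le\tfrac12+\pi^{-1}\arcsin\{(1-e_\alpha)^{1/2}\}.\tag{2.9}$$
*Both $\hat h$ and $\hat s$ may depend on $a_0$ and on the correlations $\tau_k$.*

The right-hand side of (2.9) is less than 0.545.

2.4. *Cross-validation weighted over time.* Define weights and sample autocovariances by
$$w_i(\zeta)=\frac{\{i(n+1-i)\}^{-\zeta}}{\sum_j\{j(n+1-j)\}^{-\zeta}},\qquad 
\hat c_k=\frac1{n-k}\sum_{i=1}^{n-k}(X_i-\bar X)(X_{i+k}-\bar X).$$
The weights $w(d)$ are a limiting form of those that Adenstedt (1974) found for estimating a mean. Estimate $d$ by
$$\hat d=\tfrac12\{1-\log_2|\hat c_k/\hat c_{2k}|\},\qquad k=\lfloor n^{1/3}\rfloor,$$
and let $\hat h^{\rm w}$ minimize ${\rm CV}_{w(\hat d)}$. The estimator $\hat f_h$ itself is not weighted.

THEOREM 2.3. *Assume* (2.1)–(2.4), *in the regular case. Then*
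$$z(\hat h^{\rm w})=q(\bar Y-B)+o_p(\delta),\tag{2.10}$$
*and*
$$r(\hat h^{\rm w})=r^*,\qquad r(\hat h^{\rm cv})=r(h_0)=E\Psi(\sigma N),$$
*the lower limit in the definition of $r$ being a limit in each instance. The statistic $\operatorname{sgn}(\hat h^{\rm w}-\hat h^{\rm cv})$ attains* (2.9). *The efficiency $r^*/r(\hat h^{\rm cv})$ of ordinary cross-validation equals $e_\alpha$ if $\alpha\ne4/5$, and is at least $1-\frac72(1-e_{4/5})$ if $\alpha=4/5$.*

Since $e_{4/5}\approx0.995$, the efficiency always exceeds 0.981. The gain from weighting is therefore small, and the main role of $\hat h^{\rm w}$ is to show that the bounds are exact. Nearly all the regret of cross-validation in this setting is unavoidable.

2.5. *Exact recovery in the cyclical case.* Let $m=\lfloor n/\log n\rfloor$ and $m_1=\lfloor n^{1/2}\rfloor$. Measure the envelope of the autocovariances at lags $m$, $2m$ and $4m$ by
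$$V_j=\Big(\frac2{m_1}\sum_{k=2^jm+1}^{2^jm+m_1}\hat c_k^{\,2}\Big)^{1/2},\qquad j=0,1,2.$$
Extrapolate it to infinite lag by the formula of Aitken (1926),
$$\widehat V=V_2-\frac{(V_1-V_2)^2}{V_0-2V_1+V_2}.$$
The true envelope tends to zero, so $\widehat V$ estimates the sampling error that the autocovariances share. For fixed lags and a pole at the origin, such a common error is known from Hosking (1996).

Let $\hat Y_i=\Phi^{-1}\{\operatorname{rank}(X_i)/(n+1)\}$ be the Normal scores. Let $\check f$ be the density estimator with standard Normal kernel and bandwidth $n^{-1/9}$. Put
$$\hat J=\frac1n\sum_iX_i\hat Y_i,\qquad \hat q=\frac1{2n}\sum_i\check f''(X_i)(\hat Y_i^2-1),\qquad \widehat T=\hat q\,\widehat V/\hat J^2.$$
Let $\hat h^{\rm c}$ minimize ${\rm CV}(h)+\mu_2h^2\widehat T$.

THEOREM 2.4. *Assume* (2.1)–(2.4), *in the cyclical case. Then $\mathcal R(\hat h^{\rm c})=o_p(\delta^2)$, so that $r(\hat h^{\rm c})=0$. Moreover,*
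$$\frac{\hat h^{\rm c}}{\hat h^{\rm opt}}\to1\quad\text{and}\quad\frac{\log(\hat h^{\rm c}/h_0)}{\log(\hat h^{\rm opt}/h_0)}\to1\qquad\text{in probability}.\tag{2.11}$$
*In contrast, $r(\hat h^{\rm cv})>0$, and if $\alpha\le2/5$ then $\hat h^{\rm cv}/\hat h^{\rm opt}$ does not tend to* 1 *in probability.*

The second part of (2.11) says that $\hat h^{\rm c}$ reproduces both the direction and the size of the departure of $\hat h^{\rm opt}$ from $h_0$. That departure is of larger order than the $n^{-1/10}$ in the bound of Hall and Marron (1991). The construction relies on the power-law envelope in (2.3), and we claim no uniformity over correlation sequences. Convergence may be slow, and we make no claim about moderate samples.

**3. Technical arguments.**

3.1. *Preliminary bounds.* It suffices to argue along an arbitrary sequence $a=a_n\in\mathcal A_n$. Constants $C$ do not depend on $n$, $h$ or $a$. In both cases $\delta\ge n^{\varepsilon-1/2}$ for some $\varepsilon>0$.

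The densities $f$ converge to $f_0$ in $L^2$, so their quantiles converge, and hence $a\to a_0$ pointwise. By (2.1), $a'(y)\le C(\varepsilon)e^{\varepsilon y^2}$. Therefore $a(N)\to a_0(N)$ in every $L^p$. In particular, $J=E\{Na(N)\}$ has a positive limit.

Because the spectral density is bounded below, we may write $Y_i=W_i+\nu\xi_i$. Here $0<\nu^2\le\frac12$, the $\xi_i$ are independent standard Normal variables, and $W=\{W_i\}$ is a stationary Gaussian process independent of them. Given $W$, the $X_i$ are independent, with densities
$$p_i(x)=\nu^{-1}\phi[\{b(x)-W_i\}/\nu]\,b'(x)$$
on the range of $a$, where $\phi=\Phi'$. The first four derivatives of $p_i$ vanish at the ends of that range.

Apply (2.1) and the inequality $b^2\le2W_i^2+2(b-W_i)^2$, and change variable from $x$ to $b$ in integrals. This shows that $\|p_i^{(j)}\|$ and $\|p_i^{(j)}\|_\infty$ are at most a constant multiple of $\exp(\varepsilon W_i^2)$, for each $\varepsilon>0$. Thus
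$$E\big(\|p_i^{(j)}\|^2+\|p_i^{(j)}\|_\infty^2\big)\le C,\qquad0\le j\le4.\tag{3.1}$$
The same norms of $f=Ep_i$ are therefore bounded.

The Hermite rank of a function $G$ of a standard Normal vector is the lowest degree in the Hermite expansion of $G-EG$. Suppose that $G$ has rank at least $r$, and that $\xi,\xi'$ are jointly Gaussian standard Normal vectors. Lemma 1 of Arcones (1994) states that
$$|\operatorname{cov}\{G(\xi),G(\xi')\}|\le\psi^rEG^2,$$
where $\psi$ is the largest absolute row or column sum of the cross-covariance matrix. (For $\psi>1$ this follows from the Cauchy–Schwarz inequality.)

Call nonrandom weights $v$ *admissible* if $\sum v_i^2\le C/n$. Such weights satisfy $\sum|v_i|\le C$ and
$$\operatorname{var}\sum_iv_iG(Y_i)\le C\gamma_rEG^2,\qquad\gamma_r=n^{-1}\sum_{|j|\le2n}|\tau_j|^r.\tag{3.2}$$
The same bound holds for functions of the standardized $W_i$. It also holds, uniformly in $1\le k\le n/2$, for functions of the pairs
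$$(Y_i,Y_i^*),\qquad Y_i^*=(Y_{i+k}-\tau_kY_i)/(1-\tau_k^2)^{1/2},$$
because for these pairs $\psi\le C(|\tau_j|+|\tau_{j-k}|+|\tau_{j+k}|)$ at lag $j$.

In the regular case, $\gamma_1=O(\delta^2)$ and $\gamma_2=o(\delta^2)$. In the cyclical case, $\gamma_2=O(\delta^2)$ and $\gamma_3=o(\delta^2)$. In that case, too, the mean of $n/2$ or more consecutive $Y_i$ or $W_i$ has variance $O(n^{-1})$, since the spectral density is bounded near 0. Linear terms in equally weighted averages are then $O(n^{-1/2})$ in $L^2$.

Put $f_v=\sum v_ip_i$ and $f_n=n^{-1}\sum p_i$. In the next two displays $v$ is admissible in the regular case, and $v_i=1/n$ in the cyclical case. Applying the preceding bounds to $p_i^{(j)}(x)$ and integrating over $x$, we obtain
$$E\Big\|\sum_iv_i(p_i-f)^{(j)}\Big\|^2\le C\delta^2,\qquad 0\le j\le4.\tag{3.3}$$
Next, $\langle p_i,f_0''\rangle=E\{f_0''(X_i)\mid W\}$. By conditional independence, $\langle f_v,f_0''\rangle$ differs from $\sum v_if_0''(X_i)$ by $O_p(n^{-1/2})$. The Hermite coefficients of $f_0''\circ a$ converge to those of $f_0''\circ a_0$. Hence (3.2) gives
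$$\sum_iv_i\langle p_i-f,f_0''\rangle=
\begin{cases}q\sum_i v_iY_i+o_p(\delta)&\text{in the regular case},\\ q\bar H+o_p(\delta)&\text{in the cyclical case}.\end{cases}\tag{3.4}$$

Finally, put $\tilde a=a-EX_1$, and let Av denote an average over $1\le i\le n-k$. Expanding the product in $\hat c_k$ gives, uniformly in $k\le n/2$,
$$\hat c_k={\rm Av}\,\tilde a(Y_i)\tilde a(Y_{i+k})+(\bar X-EX_1)\rho_k,\qquad E\rho_k^2\le C\delta^2.\tag{3.5}$$
Also $\bar X-EX_1=O_p(\delta)$ and $\operatorname{cov}(X_1,X_{k+1})=J^2\tau_k+O(\tau_k^2)$.

3.2. *Proof of Proposition* 2.1. Put $t=\mu_2h^2$, and let a dot denote $d/dt$. Then
$$\dot A=-z,\qquad\dot z=-\tfrac14I_2\{2+3(h_0/h)^5\}.\tag{3.6}$$
Call a random function $R$ *negligible* if
$$\|R\|_*\equiv\sup_{h\in\mathcal H}\frac{|R(h)|}{\delta+|z(h)|}\to0\quad\text{in probability}.$$

3.2.1. *Removing the conditional noise.* Let $L$ be $K$ or $K*K$, and let $v$ be admissible. Define
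$$R_v(h)=n_\ell^{-1}\sum_{|i-j|>\ell}v_iL_h(X_i-X_j)-\langle f_v,L_h*f_n\rangle,\qquad R_0(h)=\langle\hat f_h-K_h*f_n,f\rangle.$$
We also allow $n$ in place of $n_\ell$. We claim that each of these functions satisfies
$$E|(h\,d/dh)^rR(h)|\le C(n^{-1}h^{-1/2}+n^{-1/2}h^2),\qquad r=1,2,\quad 0<h\le1.\tag{3.7}$$

We have $(h\,d/dh)^rL_h=\tilde L_h$, where $\tilde L$ is bounded, even and compactly supported, and has zero integral. Therefore $\|\tilde L_h*p\|_\infty\le Ch^2\|p''\|_\infty$. For $i\ne j$, the density of $X_i-X_j$ is bounded by $E\|p_i\|_\infty$, and so
$$E|\tilde L_h(X_i-X_j)|\le C,\qquad E\tilde L_h(X_i-X_j)^2\le C/h.$$
By the first bound, we may replace $\ell$ by 0 and $n_\ell$ by $n$ at a cost of $O(n^{-1})$ in $L^1$.

With $m_{ij}=\langle p_i,\tilde L_h*p_j\rangle$, write
$$\tilde L_h(X_i-X_j)=m_{ij}+\{(\tilde L_h*p_j)(X_i)-m_{ij}\}+\{(\tilde L_h*p_i)(X_j)-m_{ij}\}+\Delta_{ij}.$$
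Multiply by $v_i/n$ and sum over $i\ne j$. The terms $m_{ij}$ give $\langle f_v,\tilde L_h*f_n\rangle$, apart from a diagonal of size $O(h^2/n)$ in $L^1$. Each of the next two sums consists of conditionally independent, centered variables, and by (3.1) has second moment at most $Ch^4/n$. The $\Delta_{ij}$ are orthogonal for distinct unordered pairs, so their sum has second moment at most
$$Cn^{-2}h^{-1}\sum_{i<j}(v_i+v_j)^2\le Cn^{-2}h^{-1}.$$
The function $R_0$ consists of a linear term only, and is treated in the same way. This proves (3.7).

On an interval $[g,2g]$,
$$\sup|hR'|\le C\int_g^{2g}\{|hR'|+|h(hR')'|\}\,\frac{dh}h.$$
Since $\dot R=hR'/(2t)$, it follows that
$$E\sup_{[g,2g]}|\dot R|\le C(n^{-1}g^{-5/2}+n^{-1/2}).$$
Cover $\mathcal H$ by such intervals, with $g=2^kh_0$. There are $O(\log n)$ intervals with $k\ge-1$, and for each of them the bound is $O(n^{-1/2})$. For $k\le-2$, the bound is $O(n^{-1}g^{-5/2})$, while $z\ge C^{-1}n^{-1}g^{-3}$. The ratio is $O(g^{1/2})$, and these terms sum to $O(n^{-1/10})$. Hence
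$$E\|\dot R\|_*\le C(n^{-1/10}+n^{-1/2}\delta^{-1}\log n)\to0.\tag{3.8}$$

3.2.2. *The smooth part.* Note that
$$\int\hat f_h^2=\kappa(nh)^{-1}+n^{-2}\sum_{i\ne j}(K*K)_h(X_i-X_j).$$
By (3.8), each of $\widehat M$ and ${\rm CV}_v$ equals
$$\kappa(nh)^{-1}+\|K_h*f_n-g\|^2$$
plus a function whose derivative in $t$ is negligible. Here $g=f$ for $\widehat M$, and $g=f_v$ for ${\rm CV}_v$.

Suppose that $\|f_n-g\|=O_p(\delta)$. Taylor's theorem and (3.1) give, in $L^2(\mathbb R)$ and uniformly on $\mathcal H$,
$$K_h*f_n=f_n+\tfrac12tf_n''+O_p(t^2),\qquad\frac d{dt}K_h*f_n=\tfrac12f_n''+O_p(t).$$
Also $\|f_n''-f_0''\|=O_p(\delta\log n)$, by (3.3). Consequently,
$$\frac d{dt}\|K_h*f_n-g\|^2=\langle f_n-g,f_0''\rangle+\tfrac12I_2t+O_p\{(\delta\log n+t)^2\}.$$
The remainder is negligible. Indeed, $(\delta\log n)^2=o(\delta)$. For $h\le2h_0$ we have $t^2=O(n^{-4/5})=o(\delta)$. For $h>2h_0$ we have $|z|\ge I_2t/4$, and $t\to0$ uniformly on $\mathcal H$.

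Thus the criterion in question, $Q$ say, has the property that
$$\dot Q-(S-z)\ \text{ is negligible},\qquad S=\langle f_n-g,f_0''\rangle.\tag{3.9}$$
We may alter $S$ by $o_p(\delta)$. By (3.3) and (3.4), we may take $S=T$ for $\widehat M$. For ${\rm CV}$ we have $S=0$.

3.2.3. *Minimizers.* Suppose that $\eta=\|\dot Q-(S-z)\|_*=o_p(1)$ and $S=O_p(\delta)$. Then
$$|\dot Q-(S-z)|\le\eta(\delta+|S|+|S-z|).\tag{3.10}$$
When $\eta<\frac12$, therefore, $\dot Q$ has the sign of $S-z$ wherever $|S-z|>2\eta(\delta+|S|)$. On $\mathcal H$, the function $z$ decreases from $\infty$ to a negative value of order $(\log n)^{-2}$, and $\delta=o\{(\log n)^{-2}\}$. So every minimizer $\hat h$ of $Q$ satisfies
$$z(\hat h)=S+o_p(\delta).\tag{3.11}$$
This proves (2.5).

3.3. *Approximation of the regret.* If $z(h)=\delta x$, then by (3.6),
$$\Psi_n'(x)=\delta^{-1}\mu_2(h_0^2-h^2),\qquad\Psi_n''(x)=\frac4{I_2\{2+3(h_0/h)^5\}}.$$
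Hence $\Psi_n(0)=\Psi_n'(0)=0$, and
$$\tfrac45\le I_2\Psi_n''(x)\le2\quad(x\le0),\qquad0<I_2\Psi_n''(x)\le\tfrac45\quad(x\ge0).\tag{3.12}$$
Fix $x$. If $\delta/h_0^2\to0$, then $h/h_0\to1$. If $\delta/h_0^2\to\infty$, then $h/h_0$ tends to $\infty$ for $x<0$ and to 0 for $x>0$. Bounded convergence now gives (2.6), with locally uniform convergence of $\Psi_n$ and $\Psi_n'$.

Put
$$D_n(x,y)=\Psi_n(y)-\Psi_n(x)-\Psi_n'(x)(y-x).$$
Then $0\le D_n(x,y)\le(y-x)^2/I_2$, and $D_n(x,y)$ increases as $x$ moves away from $y$.

Let $h_T$ solve $z(h_T)=T$, and put $t_T=\mu_2h_T^2$. With probability tending to 1, $h_T\in\mathcal H$. Write $D=D_n\{z(h)/\delta,T/\delta\}$. Substitution and (3.6) show that
$$\delta^2D=A(h)-A(h_T)+(t-t_T)T=\int_{t_T}^t(T-z)\,dt\ge\tfrac14I_2(t-t_T)^2.$$
The integrand has constant sign. Integrating (3.10) for $Q=\widehat M$ therefore gives
$$|\widehat M(h)-\widehat M(h_T)-\delta^2D|\le\eta\{(\delta+|T|)|t-t_T|+\delta^2D\}\le o_p(1)\,\delta^2(1+D),$$
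uniformly in $h$. In particular, $\widehat M(h_T)-\widehat M(\hat h^{\rm opt})=o_p(\delta^2)$. It follows that, for each $C$,
$$\sup_{h\in\mathcal H}\Big|\min\{\delta^{-2}\mathcal R(h),C\}-\min\big[D_n\{z(h)/\delta,T/\delta\},C\big]\Big|\to0\tag{3.13}$$
in probability, and hence in mean.

3.4. *Proof of Theorem* 2.2. We adapt the classical flat-prior argument for a location parameter.

The transformation $a_0(\cdot+\theta)$ has density $f=\phi(b_0-\theta)b_0'$, where $b_0=a_0^{-1}$. Differentiating in $\theta$ and using (2.1), we find that
$$\|f-f_0\|+\|f''-f_0''\|\le C|\theta|,\qquad|\theta|\le1.$$
For large $n$, this transformation therefore lies in $\mathcal A_n$ whenever $|\theta|\le\varepsilon_n=\delta(\log n)^{1/2}$. Give $\theta$ the uniform distribution on that interval, independently of $\{Y_i\}$.

By its minimizing property, $B$ is uncorrelated with every combination of the $Y_i$ whose coefficients sum to zero. It is therefore independent of $\mathbf Z=(Y_i-B)_{i\le n}$. Write
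$$T/\delta=U_n+B_n,\qquad U_n=q(\bar Y-B)/\delta,\qquad B_n=qB/\delta.$$
Then $U_n$ is a function of $\mathbf Z$. By (2.7), $(U_n,B_n)$ converges in distribution to a pair $(U_\infty,B_\infty)$ of independent, centered Normal variables with variances $(1-e_\alpha)\sigma^2$ and $e_\alpha\sigma^2$.

Put $x=z(\hat h)/\delta$. By (3.13), the supremum in the definition of $r(\hat h)$ is at least
$$E\min\{D_n(x,U_n+B_n),C\}+o(1).\tag{3.14}$$
The data, and hence $x$, are functions of $(\theta+B,\mathbf Z)$. Given $\{Y_i\}$, the laws of $\theta+B$ and $\theta$ differ by at most $|B|/(2\varepsilon_n)$ in total variation, and $E|B|/\varepsilon_n\to0$. We may therefore replace $\theta+B$ by $\theta$ in the argument of $x$, changing (3.14) by $o(1)$. After this replacement, $(x,U_n)$ is independent of $B_n$.

Fix $\Lambda>0$, and take $C\ge16\Lambda^2/I_2$. Let $\mathcal E=\{|U_n|\le\Lambda,\ |B_n|\le\Lambda\}$, and let $\tilde x$ be the point of $[-2\Lambda,2\Lambda]$ nearest to $x$. On $\mathcal E$,
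$$\min\{D_n(x,U_n+B_n),C\}\ge D_n(\tilde x,U_n+B_n),$$
and the right-hand side equals
$$\Psi_n(U_n+B_n)-\Psi_n(U_n)+D_n(\tilde x,U_n)-\Psi_n'(\tilde x)B_n.$$
The third term is nonnegative. The fourth integrates to zero over $\mathcal E$, by independence and the symmetry of $B_n$. Thus
$$r(\hat h)\ge E\big[\Psi(U_\infty+B_\infty)-\Psi(U_\infty);\ |U_\infty|\le\Lambda,\ |B_\infty|\le\Lambda\big].$$
Letting $\Lambda\to\infty$ gives (2.8).

By (2.5), $\operatorname{sgn}(\hat h^{\rm opt}-h_0)=-\operatorname{sgn}(U_n+B_n)$ with probability tending to 1. Use the same prior and the same replacement, so that $(\hat s,U_n)$ is independent of $B_n$. The best choice is then $\hat s=-\operatorname{sgn}U_n$. Two centered, jointly Normal variables with correlation $\rho$ agree in sign with probability $\frac12+\pi^{-1}\arcsin\rho$. Here $\rho\to(1-e_\alpha)^{1/2}$, which proves (2.9).

3.5. *Proof of Theorem* 2.3. We first treat the weights $w(d)$, then the effect of estimating $d$, and finally the regrets.

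3.5.1. *Efficiency of the weights.* The step functions $nw_{\lceil nu\rceil}(d)$ converge on $(0,1)$ to
$$\Gamma(2-2d)\,\Gamma(1-d)^{-2}\{u(1-u)\}^{-d}.$$
Similarly, $n^\alpha\tau_{\lceil nu\rceil-\lceil nu'\rceil}\to c|u-u'|^{-\alpha}$ for $u\ne u'$. Both sequences are bounded by constant multiples of their limits. We use the classical identity
$$\int_0^1|u-u'|^{2d-1}\{u(1-u)\}^{-d}\,du=\Gamma(d)\Gamma(1-d),\qquad0<u'<1;$$
see, for example, Norros, Valkeila and Virtamo (1999). By dominated convergence,
$$n^\alpha\operatorname{var}\sum_iw_i(d)Y_i\to\frac{c\,\Gamma(d)\Gamma(2-2d)}{\Gamma(1-d)}=\frac{2c\,e_\alpha}{(1-\alpha)(2-\alpha)}.$$
By (2.7), this is also the limit of $n^\alpha\operatorname{var}B$. Since $\sum w_i(d)Y_i-B$ is uncorrelated with $B$, we conclude that
$$\sum_iw_i(d)Y_i=B+o_p(\delta).\tag{3.15}$$

3.5.2. *Estimating $d$.* By (3.2) and (3.5), $\hat c_k=J^2\tau_k+O(\tau_k^2)+O_p(\delta)$. At lags of order $n^{1/3}$ we have $\delta=o(\tau_k)$. Hence $\hat d\to d$ in probability.

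Let $\mathcal I\subset(0,\frac12)$ be a compact interval with $d$ in its interior. Put $x_i=i(n+1-i)/(n+1)^2$. Then
$$w_i(\zeta)\le n^{-1}x_i^{-\zeta},\qquad w_i'(\zeta)=-w_i(\zeta)\Big\{\log x_i-\sum_jw_j(\zeta)\log x_j\Big\}.$$
Since $2\zeta<1$, the averages $n^{-1}\sum x_i^{-2\zeta}(1+\log^2x_i)$ are bounded on $\mathcal I$. So $w(\zeta)$ and $w'(\zeta)$ are admissible, uniformly on $\mathcal I$, and $\sum w_i'(\zeta)=0$.

Both $R_v$ and $f_v$ are linear in $v$. When $\hat d\in\mathcal I$, therefore,
$$\|\dot R_{w(\hat d)}\|_*\le\|\dot R_{w(d)}\|_*+\int_{\mathcal I}\|\dot R_{w'(\zeta)}\|_*\,d\zeta,$$
$$\|f_{w(\hat d)}-f_{w(d)}\|^2\le|\hat d-d|\int_{\mathcal I}\|f_{w'(\zeta)}\|^2\,d\zeta.$$
The first bound is $o_p(1)$ by (3.8), and the second is $o_p(\delta^2)$ by (3.3). Thus (3.9) holds for ${\rm CV}_{w(\hat d)}$, with $S=\langle f_n-f_{w(d)},f_0''\rangle$. By (3.4) and (3.15), $S=q(\bar Y-B)+o_p(\delta)$. Result (2.10) now follows from (3.11).

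3.5.3. *Completion of the proof.* By (2.10) and (3.13),
$$\delta^{-2}\mathcal R(\hat h^{\rm w})\to\Psi(U_\infty+B_\infty)-\Psi(U_\infty)-\Psi'(U_\infty)B_\infty$$
in distribution, along every sequence in $\mathcal A_n$. The limit has mean $r^*$. For $\hat h^{\rm cv}$ and for $h_0$, the limit is $\Psi(U_\infty+B_\infty)$, whose mean is $E\Psi(\sigma N)$.

By (2.5) and (2.10), $\operatorname{sgn}(\hat h^{\rm w}-\hat h^{\rm cv})=-\operatorname{sgn}U_n$ with probability tending to 1. This statistic therefore attains (2.9).

If $\alpha\ne4/5$, then $E\Psi(uN)$ is proportional to $u^2$, by (2.6), and so the efficiency is $e_\alpha$. If $\alpha=4/5$, then (3.12) gives
$$\frac{u^2}{5I_2}\le E\Psi(uN)\le\frac{7u^2}{10I_2},$$
from which the stated bound follows.

3.6. *Proof of Theorem* 2.4. The main task is to show that $\widehat T=T+o_p(\delta)$.

3.6.1. *Autocovariances at long lags.* We prove that
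$$\max_{m\le k\le5m}E\big\{{\rm Av}\,\tilde a(Y_i)\tilde a(Y_{i+k})-J^2(ck^{-\alpha}+\bar H)\cos k\omega\big\}^2=o(\delta^2).\tag{3.16}$$
It is enough to let $k=k_n$ be any sequence in this range.

First write
$$\tilde a(Y_i)\tilde a(Y_{i+k})-J^2Y_iY_{i+k}=G_n(Y_i,Y_i^*).$$
The mean of $G_n$ is $O(\tau_k^2)=o(\delta)$. Let $\tilde a_0$ and $J_0$ be the limits of $\tilde a$ and $J$. The functions $G_n$ have bounded fourth moments, and converge pointwise to
$$\tilde a_0(y)\tilde a_0(y^*)-J_0^2yy^*.$$
They therefore converge in mean square. The limit has Hermite rank at least 3, so the components of $G_n$ of degrees 1 and 2 tend to zero. By Section 3.1,
$$\operatorname{var}({\rm Av}\,G_n)\le o(n^{-1})+o(\gamma_2)+C\gamma_3=o(\delta^2).$$

Next put $\chi=\cos k\omega$, and consider the stationary sequence $Y_i(Y_{i+k}-\chi Y_i)$. By the formula for Gaussian fourth moments, its autocovariance at lag $j$ is
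$$\Omega(j)=\tau_j\{(1+\chi^2)\tau_j-\chi(\tau_{j+k}+\tau_{j-k})\}+(\tau_{j+k}-\chi\tau_j)(\tau_{j-k}-\chi\tau_j).$$
With $n'=n-k$, the variance of its average is
$$\frac1{n'}\sum_{|j|<n'}(1-|j|/n')\,\Omega(j).$$

Fix $\varepsilon>0$. Since $|\Omega(j)|\le C(\tau_j^2+\tau_{j+k}^2+\tau_{j-k}^2)$ and $k=o(n)$, the lags $|j|<\varepsilon n$ contribute at most $C\varepsilon^{1-2\alpha}\delta^2$ for large $n$. Uniformly over the remaining lags,
$$\tau_{j\pm k}=c|j|^{-\alpha}\cos\{(j\pm k)\omega\}+o(\delta),$$
and similarly for $\tau_j$. Substitution gives
$$\Omega(j)=c^2|j|^{-2\alpha}\sin^2(k\omega)\cos(2j\omega)+o(\delta^2).$$
The partial sums of $\cos2j\omega$ are bounded, because $0<\omega<\pi$. Summation by parts then shows that these lags contribute $o(\delta^2)$. As $\varepsilon$ is arbitrary,
$${\rm Av}\,Y_iY_{i+k}=\tau_k+\chi\,{\rm Av}(Y_i^2-1)+o(\delta)\quad\text{in }L^2.$$

The $L^2$ norm of ${\rm Av}(Y_i^2-1)-\bar H$ is at most $C(k\delta+k^{1-\alpha})/n=o(\delta)$. Also $\tau_k-ck^{-\alpha}\chi=O(m^{-\alpha-\beta})=o(\delta)$. Together these bounds prove (3.16).

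3.6.2. *Extrapolation.* We have
$$\operatorname{var}\bar H=2n^{-2}\sum_{i,j}\tau_{i-j}^2\asymp\delta^2,$$
and $\delta=o(m^{-\alpha})$. Hence $c(2^jm)^{-\alpha}+\bar H>0$ with probability tending to 1.

Over the window that defines $V_j$, the factor $k^{-\alpha}$ varies by $O(m^{-\alpha}m_1/m)=o(\delta)$. The average of $2\cos^2k\omega$ over that window is $1+O(m_1^{-1})$. The triangle inequality for root mean squares, together with (3.5) and (3.16), now gives
$$V_j=P\,2^{-j\alpha}+J^2\bar H+o_p(\delta),\qquad P=J^2cm^{-\alpha}.$$
Therefore
$$\frac{(V_1-V_2)^2}{V_0-2V_1+V_2}=\frac{\{P2^{-\alpha}(1-2^{-\alpha})+o_p(\delta)\}^2}{P(1-2^{-\alpha})^2+o_p(\delta)}=P\,2^{-2\alpha}+o_p(\delta),$$
and so
$$\widehat V=J^2\bar H+o_p(\delta).\tag{3.17}$$

3.6.3. *Estimating the constants.* The $\hat Y_i$ and the $Y_i$ are ordered in the same way. So $n^{-1}\sum(\hat Y_i-Y_i)^2$ is the squared quadratic Wasserstein distance between their empirical distributions. Each of these distributions converges to the standard Normal, together with its second moment. (For the $Y_i$ this follows from the ergodic theorem.) The distance therefore tends to zero.

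Put $g=n^{-1/9}$. Fourier inversion and conditional independence give
$$E\|\check f''-\phi_g*f_n''\|_\infty\le Cn^{-1/2}\int\lambda^2e^{-g^2\lambda^2/2}\,d\lambda\to0.$$
The inequality $\|u\|_\infty^2\le2\|u\|\,\|u'\|$, with (3.1) and (3.3), shows that $\|f_n''-f_0''\|_\infty=o_p(1)$. Since $f_0''$ is Lipschitz, $\|\check f''-f_0''\|_\infty=o_p(1)$.

We may thus replace $\hat Y_i$ by $Y_i$, and $\check f''$ by $f_0''$, in the definitions of $\hat J$ and $\hat q$, with error $o_p(1)$. By (3.2), $\hat J=J+o_p(1)$ and $\hat q=q+o_p(1)$. Combining this with (3.17), we obtain $\widehat T=T+o_p(\delta)$.

3.6.4. *Completion of the proof.* Adding $\mu_2h^2\widehat T$ to ${\rm CV}$ adds $\widehat T$ to its derivative in $t$. By (3.11), therefore, $z(\hat h^{\rm c})=T+o_p(\delta)$. Then (3.13) gives $\mathcal R(\hat h^{\rm c})=o_p(\delta^2)$.

The inequality of Carbery and Wright (2001) states that a nonzero quadratic polynomial $G$ in jointly Normal variables satisfies
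$$P\{|G|\le\varepsilon(EG^2)^{1/2}\}\le C\varepsilon^{1/2},$$
with an absolute constant $C$. Applied to $\bar H$, it shows that $\delta/T=O_p(1)$. Hence $z(\hat h^{\rm c})/z(\hat h^{\rm opt})\to1$ in probability.

With $y=\log(h/h_0)$, we have
$$z=-\tfrac12\mu_2I_2h_0^2F(y),\qquad F(y)=e^{2y}-e^{-3y}.$$
For $y\ne0$, $|F'/F|\ge2$, and $yF'/F$ is bounded below by a positive constant. So on each half-line, both $y$ and $\log|y|$ are Lipschitz functions of $\log|F|$. This proves (2.11).

The variable $T/\delta$ has zero mean and bounded variance, and $E|T/\delta|$ is bounded away from zero. Thus $P(T/\delta\le-\varepsilon)\ge\varepsilon$ for some $\varepsilon>0$ and all large $n$. By (2.5) and (3.13), $\delta^{-2}\mathcal R(\hat h^{\rm cv})=\Psi_n(T/\delta)+o_p(1)$. It now follows from (3.12) that $r(\hat h^{\rm cv})>0$.

Finally, suppose that $\alpha\le2/5$. Then $|dz/dy|\le C(h_0^2+|z|)\le C(\delta+|z|)$. If $\hat h^{\rm cv}/\hat h^{\rm opt}$ tended to 1 in probability, we would have $z(\hat h^{\rm opt})-z(\hat h^{\rm cv})=o_p(\delta)$. By (2.5) this would give $T=o_p(\delta)$, contradicting $\delta/T=O_p(1)$.
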